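# Copying States in Multidimensional Leaky Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Leaky cell of Leifert et al. is a stable replacement for the long short-term memory (LSTM) cell in multi-dimensional recurrent neural networks. Their main theorem says that its truncated gradient does not explode, that this gradient can be kept from vanishing on any prescribed box, and that the cell's output can be controlled. We give a short, self-contained proof for every dimension $D\ge2$. Each position copies one predecessor on its own side of the box, and the copying errors are bounded by a geometric series. This also closes a gap in the published proof. For $D=1$ the first and third claims hold by the same argument, but the second is false as stated. We give a counterexample and prove a corrected version.

## 1. Introduction

Recurrent neural networks use gates to hold information over long distances. The LSTM cell (Hochreiter and Schmidhuber, 1997) does this for sequences, and Graves et al. (2007) extended it to multi-dimensional (MD) data such as images. Leifert et al. (2016) showed that the gradient of the MD LSTM cell can explode, and they proposed the MD Leaky cell as a remedy. Their main result (Theorem 20) states that this cell combines three properties: a not exploding gradient (NEG), a not vanishing gradient (NVG) and a controllable output dependency (COD).

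Most of their proof concerns the NVG, which asks the cell to store one input on a box and to forget it everywhere else. In this paper we derive the NVG from an elementary observation: a point outside a box has a coordinate out of range, so it stays outside when any *other* coordinate is decreased. Hence the cell can forget just by choosing which predecessor to copy. This needs a second coordinate, and we show that the NVG fails without one.

In Section 2 we describe the earlier proof and related results. Section 3 defines the cell and the three properties. In Section 4 we state the theorem, and in Section 5 we transfer it to related settings. All proofs are in Appendix A, and they use no result from the literature.

## 2. Previous Work

### 2.1 The Original Proof

Leifert et al. (2016) first treat an auxiliary cell, the MD LSTM Stable cell. Their Appendix A.4 proves its NVG by induction on the distance $k$ from the stored input. It estimates a quotient of gate sums, derives the lower bound $(1-(D-1)\varepsilon)^{2k}$, treats the other positions and the input gate separately, and finally solves for $\varepsilon$. A second induction gives the NEG (A.5). Both results are then transferred to the Leaky cell, and a third induction bounds its state to give the COD (A.6).

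The transfer of the NVG has a gap. Beyond the box, A.4 closes both the input gate and the forget gate. In the Leaky cell these two activations sum to $1$. With the forget gate closed, as in A.6, the state therefore has a derivative close to $1$ with respect to the current input, while the NVG requires a value close to $0$.

We keep two ideas from that paper: convexity yields the NEG and the COD, and inside the box the gates should point back towards the stored input.

### 2.2 Normalized Recurrences

Lee et al. (2017) point out that coupled gates make a one-dimensional state a weighted average of earlier cell inputs. Liu et al. (2017) and Wang et al. (2025) stabilize propagation on images by normalizing the weights. Closest to our construction is the D-mode of Pöppel et al. (2025), which spreads a signal over a quadrant without loss by allowing only one path to each position. These results do not address the NVG, which also demands forgetting outside a box and suppression of all other inputs, using coupled gates that never equal $0$ or $1$. We know of no other proof of the theorem, and of no earlier mention of the exception $D=1$.

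## 3. The Leaky Cell and Its Properties

The definitions in this section are those of Leifert et al. (2016, Definitions 1, 11–13 and 19), in lighter notation.

A *date* is a point $p\in\mathbb N^D$, where $\mathbb N=\{1,2,\dots\}$. Its *predecessors* are $p-e_1,\dots,p-e_D\in\mathbb Z^D$, where $e_d$ is the $d$-th unit vector. We order dates componentwise and write $|p|=p_1+\dots+p_D$.

**Definition 1 (MD Leaky cell).** At each date $p$ the cell has an input activation $x^p\in[-1,1]$ and gate activations $\lambda_1^p,\dots,\lambda_D^p,\phi^p,\omega^p\in(0,1)$. Its state $s^p$ and output $y^p$ are given by

$$
\bar s^{\,p}=\frac{\sum_{d=1}^D\lambda_d^p\,s^{p-e_d}}{\sum_{d=1}^D\lambda_d^p},\qquad
s^p=(1-\phi^p)\,x^p+\phi^p\,\bar s^{\,p},\qquad
y^p=\omega^p\tanh s^p,
$$

where $s^p=0$ for $p\notin\mathbb N^D$.

All derivatives are *truncated*: the dependence of input and gate activations on earlier outputs is ignored. Thus these activations are treated as independent variables.

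**Definition 2 (NEG).** A cell has an NEG if $\partial s^p/\partial s^q\in[0,1]$ for all dates $q<p$ and all gate activations.

**Definition 3 (NVG).** A cell allows NVG if, given dates $a\le b$ and $\delta>0$, the gate activations can be chosen so that for all dates $p,q$

$$
\frac{\partial s^p}{\partial x^q}\in
\begin{cases}
[1-\delta,1]&\text{if } q=a \text{ and } a\le p\le b,\\
[0,\delta]&\text{otherwise.}
\end{cases}
\tag{1}
$$

**Definition 4 (COD).** A cell allows COD if there are constants $0<\delta_2<\delta_1<1$ with the following property. At every date $p$, whatever the inputs and earlier gates are, one choice of the gates at $p$ gives $\partial y^p/\partial s^p\in[\delta_1,1]$, and another gives $\partial y^p/\partial s^p\in[0,\delta_2]$.

## 4. Copying One Predecessor

The state of the Leaky cell is a convex combination of $D+1$ terms,

$$
s^p=w_0^p\,x^p+\sum_{d=1}^D w_d^p\,s^{p-e_d}.
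\tag{2}
$$

Conversely, *any* positive weights with sum $1$ are realized by admissible gates, namely $\phi^p=1-w_0^p$ and $\lambda_d^p=w_d^p$. So we may choose the weights directly.

**Lemma 5 (Range of the state).** *Suppose that at each date the weights in (2) are nonnegative and sum to $1$. Then any interval that contains $0$ and all inputs contains all states.*

The proof is in Appendix A.1.

The NEG and the COD follow directly from this lemma. For the NVG we put almost all weight on one term of (2), so that each state is an approximate copy of that term.

**Theorem 6 (Properties of the MD Leaky cell).** *The MD Leaky cell has an NEG and allows COD for every $D\ge1$. It allows NVG if and only if $D\ge2$.*

The proof is in Appendix A.2.

## 5. Transferring the Argument

This section is not needed for Theorem 6. We first record a corrected statement for $D=1$. We also show that the gates, which in our proof approach $0$ and $1$ as $|p|$ grows, do not have to do so.

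**Corollary 7 (Variants of the NVG).** *Let $a\le b$ and $\delta>0$.*

1. *For $D=1$, the Leaky cell can satisfy (1) simultaneously for all pairs $p,q$ except those with $p=q>b$.*
2. *For $D\ge2$, it can satisfy (1) for all pairs with gate activations bounded away from $0$ and $1$.*

The proof is in Appendix A.3.

The argument also covers the other cells that Leifert et al. compare. All their gates take values in $(0,1)$.

- The *MD LSTM cell* has the state $s^p=\iota^px^p+\sum_d\phi_d^p\,s^{p-e_d}$.
- The *MD LSTM Stable cell* has the state $s^p=\iota^px^p+\phi^p\bar s^{\,p}$.
- The *MD LeakyLP cell* has the state of the Leaky cell and the output $y^p=\tanh(\omega_0^ps^p+\omega_1^p\bar s^{\,p})$.

The first two claims below are their Theorems 14, 17 and 18.

**Corollary 8 (Other cells).** *For every $D\ge1$, the MD LSTM and Stable cells allow NVG. The Stable cell has an NEG. Theorem 6 also holds for the LeakyLP cell.*

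The proof is in Appendix A.4.

## 6. Conclusion

For $D\ge2$ the three properties of the Leaky cell follow from one convexity lemma and a geometric series. The proof needs no auxiliary cell and no estimates of gate quotients or products. It also explains the role of the dimension. On a line, a Leaky cell can erase its state only by writing a new input. With a second direction, it can copy an empty state from outside the box.

## Appendix A. Proofs

### A.1 Proof of Lemma 5

Use induction on $|p|$. By (2), $s^p$ is a convex combination of an input, earlier states and possibly boundary zeros. All of these lie in the interval. ∎

### A.2 Proof of Theorem 6

By the *impulse at $q$* we mean the input that is $1$ at $q$ and $0$ elsewhere.

**NEG:** The derivatives $u^p=\partial s^p/\partial s^q$ satisfy $u^q=1$, and $u^p=\sum_{d=1}^Dw_d^pu^{p-e_d}$ for dates $p\ne q$. This is (2) for the impulse at $q$, with the weights at $q$ replaced by $(1,0,\dots,0)$. Lemma 5 gives $u^p\in[0,1]$.

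**NVG for $D\ge2$:** Let $B=\{p:a\le p\le b\}$, and let $\chi$ be its indicator function on $\mathbb Z^D$. Every date $p\neq a$ has a predecessor $p'$ with $\chi(p')=\chi(p)$:

- If $p\in B$, decrease a coordinate with $p_d>a_d$.
- If $p\notin B$, some coordinate satisfies $p_d\notin[a_d,b_d]$. Decrease a different one.

We may assume $\delta\le1$. Put $\varepsilon_p=\delta\,2^{-|p|}$. In (2), give the weight $1-\varepsilon_p$ to the term $x^a$ if $p=a$, and to the term $s^{p'}$ otherwise. Give each of the other $D$ terms the weight $\varepsilon_p/D$.

For inputs in $[0,1]$, all terms lie in $[0,1]$ by Lemma 5. Hence

$$
|s^a-x^a|\le\varepsilon_a,\qquad |s^p-s^{p'}|\le\varepsilon_p\quad(p\ne a).
$$

Follow the chain $p,p',p'',\dots$, along which $|\cdot|$ drops by one at each step. If $p\in B$, the chain stays in $B$ until it reaches $a$. If $p\notin B$, it avoids $B$ until it leaves $\mathbb N^D$, where the state is $0$. In both cases the triangle inequality gives

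$$
|s^p-\chi(p)\,x^a|\le\delta\sum_{n\ge1}2^{-n}=\delta.
\tag{3}
$$

Since (2) is linear, $\partial s^p/\partial x^q$ is the state $s^p$ produced by the impulse at $q$. This state lies in $[0,1]$, so (3) gives (1).

**No NVG for $D=1$:** Suppose that (1) holds for some $a\le b$ with $\delta=\frac14$. Then $1-\phi^{b+1}=\partial s^{b+1}/\partial x^{b+1}\le\frac14$, and therefore

$$
\frac{\partial s^{b+1}}{\partial x^a}=\phi^{b+1}\,\frac{\partial s^b}{\partial x^a}\ge\frac34\cdot\frac34>\frac14 .
$$

This contradicts (1).

**COD:** Lemma 5 gives $|s^p|\le1$. Since $\tanh1<\frac45$, the derivative $\tanh'=1-\tanh^2$ takes values in $[\frac13,1]$ on $[-1,1]$. Thus $\partial y^p/\partial s^p=\omega^p\tanh'(s^p)$ lies in $[\frac14,1]$ for $\omega^p=\frac34$, and in $[0,\frac18]$ for $\omega^p=\frac18$. ∎

### A.3 Proof of Corollary 7

Again assume $\delta\le1$.

**Part 1:** For $p\le b$ with $p\neq a$, the predecessor $p'=p-1$ satisfies $\chi(p')=\chi(p)$. So the weights of A.2 give (3) for all $p\le b$. For $p>b$, take $w_0^p=1-\varepsilon_p$ and $w_1^p=\varepsilon_p$. Then $|s^p-x^p|\le\delta$ for inputs in $[0,1]$. Inserting impulses gives the claim.

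**Part 2:** In A.2, replace every $\varepsilon_p$ by the constant $\varepsilon=\delta/(|b|-|a|+2)$. For $q\ne a$, the bound $u^p\in[0,1]$ gives

$$
\frac{\partial s^p}{\partial x^q}=w_0^q\,\frac{\partial s^p}{\partial s^q}\in[0,\varepsilon].
$$

Now take the impulse at $a$. All states with $|p|<|a|$ vanish, so the chains may be stopped there. A chain starting at $|p|\le|b|+1$ then collects at most $|b|-|a|+2$ errors of size at most $\varepsilon$, and (3) holds for these dates. In particular, all states with $|p|=|b|+1$ lie in $[0,\delta]$. The states with larger $|p|$ are convex combinations of these states and zeros, so they also lie in $[0,\delta]$. ∎

### A.4 Proof of Corollary 8

**NVG:** Both cells realize (2) for any positive weights with sum at most $1$. For the LSTM cell take $\iota=w_0$ and $\phi_d=w_d$. For the Stable cell take $\iota=w_0$, $\lambda_d=w_d$ and $\phi=w_1+\dots+w_D$.

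For $D\ge2$ the construction in A.2 therefore applies unchanged. For $D=1$, the only date $p\neq a$ without a suitable $p'$ is $b+1$. There we take $w_0=w_1=\varepsilon_{b+1}/2$. For inputs in $[0,1]$ the states stay in $[0,1]$, and $|s^{b+1}|\le\varepsilon_{b+1}$. Chains that reach $b+1$ end there, and (3) follows as before.

**NEG:** The derivatives $\partial s^p/\partial s^q$ of the Stable cell do not involve $\iota$. They equal those of the Leaky cell with the same $\phi$ and $\lambda_d$.

**LeakyLP:** The NEG and the NVG concern only the state, which is that of the Leaky cell. For the COD take $\omega_1^p=\frac14$ and $\omega_0^p\in\{\frac34,\frac18\}$. The argument of $\tanh$ then lies in $[-1,1]$, and the bounds of A.2 apply. ∎

## References

A. Graves, S. Fernández, and J. Schmidhuber. Multi-dimensional recurrent neural networks. arXiv:0705.2011, 2007.

S. Hochreiter and J. Schmidhuber. Long short-term memory. *Neural Computation*, 9(8):1735–1780, 1997.

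K. Lee, O. Levy, and L. Zettlemoyer. Recurrent additive networks. arXiv:1705.07393, 2017.

G. Leifert, T. Strauß, T. Grüning, W. Wustlich, and R. Labahn. Cells in multidimensional recurrent neural networks. *Journal of Machine Learning Research*, 17(97):1–37, 2016. arXiv:1412.2620.

S. Liu et al. Learning affinity via spatial propagation networks. arXiv:1710.01020, 2017.

K. Pöppel, R. Freinschlag, T. Schmied, W. Lin, and S. Hochreiter. pLSTM: parallelizable Linear Source Transition Mark networks. arXiv:2506.11997, 2025.

H. Wang et al. Parallel sequence modeling via generalized spatial propagation network. arXiv:2501.12381, 2025.
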